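# The Easiest Large Networks to Defend Without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Network General Lotto game of Aghajan, Paarporn and Marden, an edge survives only if the defender holds both of its endpoints. Their study of deterministic defense ranks complete networks first, and their simulations place stars among the worst. We ask which network with $m$ edges is best when the deterministic allocation is chosen optimally. For fixed defender and attacker budgets $X>Y>0$, the largest fraction of edges that can be guaranteed is
$$\max\{(1-Y/X)^2,\ 1-Y/(X-Y)\}+O(m^{-1/2}).$$
The two terms cross at $X/Y=\varphi^2$, where $\varphi$ is the golden ratio. Above this threshold, the star is exactly optimal for all large $m$. Below it, the complete graph $K_n$ is exactly optimal for $m=\binom n2$ whenever $n$ is large and $nY/X$ is an integer. On each side of the threshold, we also characterize all asymptotically optimal networks.

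## I. Introduction

Many defensive assets, such as fortifications and hardened equipment, are installed in advance and can be observed. Their owner must commit to one allocation and withstand the best attack against it. However, the owner often has some control over the layout of the system being protected.

Aghajan, Paarporn and Marden [1] introduced a game in which two players allocate resources to the nodes of a graph, and the defender earns the fraction of edges on which it wins both endpoints. For a deterministic defender, they showed that a positive payoff is available for the widest range of budgets on complete graphs and for the narrowest range on bipartite graphs. They also simulated the degree-proportional allocation, which did best on complete graphs and worst on stars, rings and lines.

These findings suggest that a defender who can choose its network should choose a complete one. In this paper, we ask whether that is so: *among all networks with $m$ edges, on which can a deterministic defender guarantee the most surviving edges?*

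### A. First illustrative examples

Consider two networks with $4950$ edges, the complete graph $K_{100}$ and a star. The defender has budget $X=100$, the attacker has budget $Y$, and ties go to the defender.

(a) Let $Y=25$, and let the defender allocate in proportion to degree. It keeps $2850$ edges of $K_{100}$ and only $2476$ edges of the star. This agrees with the ranking in [1].

(b) With the same budgets, let the defender place $25$ on the center of the star and spread the rest over the leaves. It now keeps $3301$ edges. No allocation on $K_{100}$ guarantees more than $2850$, so the ranking is reversed.

(c) For $Y=40$, the optimal guarantees are $1830$ on $K_{100}$ and $1651$ on the star. The ranking is reversed again.

The better network thus depends on the budgets. One might expect intermediate designs, such as several hubs or a hub attached to a dense core, to keep a larger share of their edges in an intermediate range. We show that for large networks there is no such range.

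### B. Our Contributions

Let $\varphi=(1+\sqrt5)/2$ and fix $X>Y>0$. Our main result is an upper bound on the defender's guarantee for every network with sufficiently many edges (Theorem IV.1). If $X/Y>\varphi^2$, the star attains it. If $X/Y<\varphi^2$, large complete graphs $K_n$ attain it whenever $nY/X$ is an integer. In all cases, it determines the best payoff to within $O(m^{-1/2})$.

We then identify the network characteristics responsible for asymptotically optimal performance (Theorem IV.2). Above the threshold, one node must meet almost every edge. Below it, no cut may contain appreciably more than half of the edges. Each condition is also sufficient in its range.

Finally, we explain the contrast with the simulations of [1]. For $X\ge 2Y$, the star is a worst possible network for the degree-proportional allocation (Proposition VI.1).

### C. Related work

Blotto and Lotto games with interdependent objectives are surveyed in [12]. Center-protected stars are known to be optimal in other network design models, where the payoff depends on connectivity [5] or on the spread of an attack [6].

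The closest mathematical results concern *judicious partitions*. Bollobás and Scott [4] proved that every graph with $m$ edges has a partition into $k$ classes, each spanning at most
$$\frac m{k^2}+\frac{k-1}{2k^2}\Big(\sqrt{2m+\tfrac14}-\tfrac12\Big)$$
edges. Ma, Yen and Yu [11] proved that for $k\ge3$ there is a partition into $k$ classes, each meeting at least $m/(k-1)-o(m)$ edges. Complete graphs and stars, respectively, show that these bounds are sharp. For recent work on such partitions, see [7], [8], [10].

An attacker can spare the best-defended class of the first partition, or capture the least-defended class of the second. This gives the correct leading term of our bound as $X/Y$ increases to one of the isolated ratios $\dots,\frac43,\frac32,2,3,4,\dots$. Our results cover all ratios greater than one, including the interval $(2,3)$ in which the optimal network changes, and they give exact optima on both sides of the change.

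The role of the maximum cut in Theorem IV.2 has a precedent in [3], where large cuts are shown to yield better judicious bipartitions. Our proofs use pipage rounding [2] and the standard device of treating high-degree nodes separately (see, e.g., [9]). All steps are proved below.

**Notation:** Graphs are finite and simple. We write $d_i$ for the degree of node $i$, $\Delta$ for the maximum degree, and $d_S(i)$ for the number of neighbors of $i$ in $S$. A node set $S$ spans $e(S)$ edges and has *volume* $d(S)=\sum_{i\in S}d_i$ and *weight* $x(S)=\sum_{i\in S}x_i$. Disjoint sets $S,T$ are joined by $e(S,T)$ edges, and $\mathrm{mc}(G)$ is the size of a maximum cut. For real $s$, $\binom s2=s(s-1)/2$.

## II. Problem Formulation

Let $G=(V,E)$ have $m\ge1$ edges, and define the real number $\nu\ge2$ by $m=\binom\nu2$. The defender chooses $x\in\mathbb R_+^V$ with $x(V)\le X$. The attacker observes $x$ and chooses $y\in\mathbb R_+^V$ with $y(V)\le Y$. Following [1, Sec. VI], the deterministic security value is
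$$S^d(X,Y,G)=\max_x\min_y\frac1m\sum_{\{i,j\}\in E}1_{\{x_i\ge y_i,\ x_j\ge y_j\}}.$$

We assume $0<Y<X$ and put
$$\sigma=1-\frac YX,\qquad p=2-\frac1\sigma=1-\frac{Y}{X-Y},\qquad \tau=\max\{\sigma^2,p\}.$$

The attacker can capture a set $A$ exactly when $x(A)<Y$. The defender loses nothing by spending its whole budget. This leads to the following reformulation.

**Definition II.1.** The *guarantee* of a nonzero allocation $x$ is
$$t(x)=\min\{e(S):\ x(S)>\sigma\,x(V)\}.$$
The guarantee of the network is $t^*(G)=\max_x t(x)=m\,S^d(X,Y,G)$.

Rescaling $x$ does not change $t(x)$. Adding nodes or edges to $G$ cannot decrease $t^*(G)$.

## III. Stars and complete networks

### A. Security value characterizations

We begin with the two networks from the examples.

**Proposition III.1.** The complete graph satisfies $t^*(K_n)=\binom{\lfloor\sigma n\rfloor+1}{2}$. The star with $m$ edges has guarantee $\lfloor pm\rfloor+1$ if $X\ge2Y$, and $0$ otherwise.

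### B. Interpretation of security strategies

On a large complete graph, the defender allocates uniformly and keeps a fraction $\sigma$ of the nodes. Each edge is exposed at both ends, so a fraction $\sigma^2$ of the edges survives.

On the star, the defender pays $Y$ to put the center out of reach. Each edge is then exposed at only one end, but only $X-Y$ remains to protect those ends. A fraction $p$ survives.

Since
$$\sigma^2-p=\frac{(1-\sigma)(1-\sigma-\sigma^2)}{\sigma},$$
the payment is worthwhile exactly when $\sigma>1/\varphi$, that is, when $X/Y>\varphi^2\approx2.618$.

## IV. Beyond Stars and Complete Graphs

Our main result compares these two designs with all others.

**Theorem IV.1.** For every $\varepsilon>0$ there is an $m_0$ such that, whenever $\varepsilon\le\sigma\le1-\varepsilon$ and $G$ has $m=\binom\nu2\ge m_0$ edges,
$$t^*(G)\le\max\left\{\left\lceil\binom{\sigma\nu+1}{2}\right\rceil,\ \lfloor pm\rfloor+1\right\}.\tag{1}$$
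Consequently, the following hold for fixed $X>Y>0$.

(a) If $X/Y>\varphi^2$ and $m$ is sufficiently large, the star maximizes $S^d$ among networks with $m$ edges.

(b) If $X/Y<\varphi^2$, $n$ is sufficiently large and $nY/X$ is an integer, then $K_n$ maximizes $S^d$ among networks with $\binom n2$ edges.

(c) The maximum of $S^d$ over networks with $m$ edges is $\tau+O(m^{-1/2})$.

By the minimax theorem, (1) can be read as a fractional judicious partition theorem. Every large graph has a random node set that contains each node with probability greater than $\sigma$ and *never* spans more edges than the right side of (1).

The next result describes the networks that come close to the optimum.

**Theorem IV.2.** Fix $X>Y>0$, and consider a sequence of networks with $m\to\infty$.

(a) If $X/Y>\varphi^2$, then $S^d\to\tau$ if and only if $\Delta/m\to1$.

(b) If $X/Y<\varphi^2$, then $S^d\to\tau$ if and only if $\mathrm{mc}(G)/m\to\frac12$.

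As the budget ratio rises through $\varphi^2$, the best networks therefore jump from being as far from bipartite as possible to being almost bipartite. High edge density is not needed on either side. For instance, disjoint unions of cliques satisfy the condition in (b) as long as the smallest clique grows, however slowly.

**Remark IV.1.** The integrality assumption in Theorem IV.1(b) cannot simply be dropped. Take $\sigma=3/5$ and $n\equiv3\pmod 5$, and let $s=\lfloor\sigma n\rfloor+1$. Deleting a 4-regular expander from $K_{n+2}$ leaves $\binom n2-3$ edges. The uniform allocation keeps at least $s+2$ nodes, and any $s+2$ nodes span
$$\binom{s+2}2-2(s+2)+\Omega(n)=\binom s2+\Omega(n)$$
edges. With three edges restored, this network beats $K_n$ for large $n$.

## V. Analysis and proofs

We first introduce fractional attacks. We use them to show that a near-optimal network has either one dominant hub or no large hub, and we then treat these two cases separately.

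### A. Fractional attacks

**Definition V.1.** A *fractional attack* is a vector $z\in[0,1]^V$, where $z_i$ is the portion of node $i$ left to the defender. Its surviving weight is $\langle x,z\rangle$, and its surviving edge count is $F(z)=\sum_{\{i,j\}\in E}z_iz_j$.

We use the same formula for $F$ on all of $\mathbb R^V$. The next lemma is an instance of pipage rounding [2].

**Lemma V.1.** Let $z$ be a fractional attack, and suppose every node with $0<z_i<1$ has degree at most $D$. Then some set $S$ satisfies $x(S)\ge\langle x,z\rangle$ and $e(S)\le F(z)+D$.

*Proof.* Round down the fractional coordinates with $x_i=0$. If two fractional coordinates $i,j$ remain, replace them by $z_i+s/x_i$ and $z_j-s/x_j$. This preserves $\langle x,z\rangle$, and $F$ is concave in $s$. One end of the feasible interval for $s$ therefore makes a coordinate integral without increasing $F$. Repeat until at most one fractional coordinate remains, and round it up. ∎

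In Sections V-B and V-C we consider sequences of instances $(G,\sigma,x)$ with $m\to\infty$ and $\sigma\to\sigma_0\in(0,1)$. Asymptotic notation refers to such a sequence. We normalize $x(V)=\nu$ and write $\kappa=\sigma\nu$, so that
$$t=t(x)=\min\{e(S):x(S)>\kappa\}.$$

### B. Networks with large hubs

**Lemma V.2.** Suppose $t\ge(\tau-o(1))m$. Then, along a subsequence, one of the following holds:

- $\Delta=o(m)$ and $\sigma_0\le1/\varphi$;
- $\Delta=(1-o(1))m$ and $\sigma_0\ge1/\varphi$.

*Proof.* In this proof, $\sigma,p,\tau$ denote their limiting values. Let $H=\{i:d_i>m^{2/3}\}$ and $U=V\setminus H$. Then $|H|\le2m^{1/3}$, so $e(H)=o(m)$. Pass to a subsequence on which $\Delta/m$ converges and $e(H,U)/m\to a$. Then $e(U)/m\to1-a$.

If $a=0$, then $\Delta=o(m)$. Lemma V.1, applied to constant vectors, gives $t\le(\sigma^2+o(1))m$. Hence $\tau=\sigma^2$, and the first alternative holds. From now on assume $a>0$.

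A *plan* is a random pair $(B,q)$, with $B\subseteq H$ and $q\in[0,1]$, representing the fractional attack $z=1_B+q1_U$. Our plans have at most three outcomes, whose probabilities and levels $q$ do not depend on $m$. Call a plan *winning* if

- every outcome has $F(z)\le(\tau+o(1))m$;
- every node of $H$ lies in $B$ with probability at least $\sigma$;
- $\mathbb Eq>\sigma$.

No winning plan exists. Indeed, given one, multiply each level by $1-\epsilon$, and with probability $\epsilon$ use $(H,0)$ instead. For small fixed $\epsilon>0$, all coordinates of $\mathbb Ez$ exceed $\sigma$ by a fixed positive amount. Some outcome then has $\langle x,z\rangle>\kappa$. Lemma V.1 with $D=m^{2/3}$ gives $t\le((1-\epsilon)\tau+o(1))m$, contrary to the hypothesis.

*Step 1: we have $a=1$ and $\tau=p$.* Define $q_1\in(0,1)$ by $aq_1+(1-a)q_1^2=\tau$. Then $q_1\ge\tau$, with equality only if $a=1$. Consider the plan that uses $(H,q_1)$ with probability $\sigma$ and $(\varnothing,q_0)$ otherwise.

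Suppose $1-a\ge\tau$, and take $q_0=\sqrt{\tau/(1-a)}$. The function
$$\omega(q)=\frac{\tau/q-(1-a)q}{a}$$
is strictly decreasing and strictly convex, with $\omega(q_0)=0$ and $\omega(q_1)=1$. Also $\omega(\sigma)\ge\sigma$, because $\tau\ge\sigma^2$. Thus $\omega(\mathbb Eq)<\sigma\le\omega(\sigma)$. This gives $\mathbb Eq>\sigma$, so the plan is winning.

Therefore $1-a<\tau$, and we may take $q_0=1$. Now
$$\mathbb Eq=1-\sigma+\sigma q_1\ge1-\sigma+\sigma\tau\ge1-\sigma+\sigma p=\sigma.$$
The plan is not winning, so equality holds throughout. Hence $a=1$ and $\tau=p$. In particular, $\sigma\ge1/\varphi$ and $\tau\ge\varphi^{-2}>1/3$.

*Step 2: one hub dominates.* Suppose $\lim\Delta/m<1$. Add nodes of $H$ to a set $H_1$ in decreasing order of degree until $e(H_1,U)\ge m/3$. Either $H_1$ is a single node, or $e(H_1,U)\le(2/3+o(1))m$. Along a subsequence, $e(H_1,U)/m\to\alpha\in(0,1)$.

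Let $q'=\min\{1,\tau/\alpha\}$ and $q''=\min\{1,\tau/(1-\alpha)\}$. If either equals $1$, the other exceeds $\tau$. Otherwise their sum is at least $4\tau$. In both cases $q'+q''>1+\tau$.

Use the outcomes $(H,\tau)$, $(H_1,q')$ and $(H\setminus H_1,q'')$ with probabilities $2\sigma-1$, $1-\sigma$ and $1-\sigma$. Each node of $H$ is kept with probability $\sigma$, and
$$\mathbb Eq>(2\sigma-1)\tau+(1-\sigma)(1+\tau)=\sigma.$$
This plan is winning, a contradiction. ∎

A network with one dominant hub cannot beat the star by even one edge.

**Lemma V.3.** If $\Delta=(1-o(1))m$ and $\sigma_0>1/2$, then $t\le\lfloor pm\rfloor+1$ for large $m$.

*Proof.* In our normalization, $X=\nu$ and $Y=\nu-\kappa$. Put $r=\lfloor pm\rfloor+1$. Let $h$ be a node of maximum degree, $L$ the set of its neighbors of degree one, and $R=V\setminus(L\cup\{h\})$. Since $|L|\ge\Delta-2(m-\Delta)$, the number $g=m-|L|$ of edges meeting $R$ is $o(m)$. Thus $g\le r\le|L|$ for large $m$.

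If $x_h<Y$, capturing $h$ leaves at most $g\le r$ edges. Otherwise $x(V\setminus\{h\})\le X-Y$, and we choose a random set $S$ as follows. With probability $r/m$, it consists of $h$, $R$ and $r-g$ uniformly chosen nodes of $L$. With the remaining probability, it consists of $h$ and $r$ uniformly chosen nodes of $L$.

In both cases $e(S)=r$. Every node other than $h$ lies in $S$ with probability $r/m>p$. Hence $\mathbb E\,x(V\setminus S)<(1-p)(X-Y)=Y$, and some outcome is affordable to the attacker. ∎

### C. Networks without large hubs

In Lemmas V.4 and V.6 we assume
$$\Delta=o(m),\qquad t\ge(\sigma^2-o(1))m.\tag{2}$$
We first show that the quadratic form $Q(z)=F(z)-\frac12\langle x,z\rangle^2$ is then almost nonnegative.

**Lemma V.4.** Assume (2).

(a) $Q(u)\ge-o(m)$ uniformly over $u\in[-1,1]^V$.

(b) If $e(S)\le x(S)^2/2$, then $\sum_{i\in V}|d_S(i)-x(S)x_i|=o(m)$.

*Proof.* Let $z$ be a fractional attack with $\langle x,z\rangle>\kappa$. Apply Lemma V.1 to $\theta z$, and let $\theta$ decrease to $\kappa/\langle x,z\rangle$. This gives
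$$t\le\kappa^2F(z)/\langle x,z\rangle^2+\Delta.$$
Since $t\ge\kappa^2/2-o(m)$ and $\langle x,z\rangle\le\nu$, we get $Q(z)\ge-o(m)$ uniformly over such $z$.

Next we make a general observation. Suppose $Q(z)\le0$, and suppose $Q\ge-o(m)$ on the box $z+[-r,r]^V$ for some fixed $r>0$. We have
$$Q(z+su)=Q(z)+s\langle\nabla Q(z),u\rangle+s^2Q(u).\tag{3}$$
Take $u=-\operatorname{sign}\nabla Q(z)$ and use $Q(u)\le m$. Then $\|\nabla Q(z)\|_1\le sm+o(m)$ for each fixed $s\in(0,r]$. Hence $\|\nabla Q(z)\|_1=o(m)$.

The observation applies to $z=\frac{1+\sigma_0}2 1_V$ and $r=\frac{1-\sigma_0}4$, because $Q(1_V)=-\nu/2$. Equation (3) with $s=r$ and arbitrary $u$ now gives (a). By homogeneity, (a) also holds on $[-2,2]^V$. The observation therefore applies to $z=1_S$, which gives (b). ∎

The attack will proceed in two stages. The first removes independent sets until only a bounded budget is left. It uses a refinement of the standard fact that a graph with $\binom\mu2$ edges has chromatic number at most $\mu$.

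**Lemma V.5.** A graph with $\binom\mu2$ edges, where $\mu\ge2$ is real, can be partitioned into at most $\mu$ independent sets, each of which is a single node or has volume at most $4\mu$.

*Proof.* Among partitions into sets of this kind, take one with the fewest parts. Suppose $k_1$ parts have volume at most $2\mu$ and $k_2$ have larger volume. Any two of the former are joined by an edge, since otherwise they could be merged. So $k_1\le\mu$, and these parts have total volume at least $k_1(k_1-1)$. It follows that
$$2\mu k_2\le\mu(\mu-1)-k_1(k_1-1)\le2\mu(\mu-k_1).\qquad∎$$

**Lemma V.6.** Assume (2). Along a subsequence, there are sets $S$ with $0<x(S)-\kappa=O(1)$ and $e(S)\le\binom{x(S)}2$.

*Proof.* *Step 1: nodes of high degree.* We choose a set $H$ that will be spared, and a disjoint set $U$ whose nodes have degree $O(\nu)$. All other nodes will be captured. Write $h=x(H)$ and $u=x(U)$.

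If $\Delta=O(\nu)$ along a subsequence, take $H=\varnothing$ and $U=V$. Otherwise $\Delta/\nu\to\infty$. In that case let $B=\{i:d_i>4\nu\}$ and $U=V\setminus B$. Lemma V.4(b) with $S=V$ gives
$$4\nu|B|\le d(B)=\nu x(B)+o(m),$$
so $e(B)\le x(B)^2/32+o(m)$. Lemma V.4(a) gives $e(B)\ge x(B)^2/2-o(m)$. Hence $x(B)=o(\nu)$.

If $e(U)\le\binom u2$, take $H=\varnothing$. If not, take $H=B$. In the latter case, the number of edges meeting $H$ is
$$m-e(U)<hu+\binom h2\le h\nu.\tag{4}$$
Thus $h\ge\Delta/\nu\to\infty$. Also $4\nu|H|\le d(H)\le2h\nu$, so $|H|\le h/2$. The quantity $\Gamma=\binom h2-e(H)$ therefore satisfies $h^2/4\le\Gamma\le h^2/2$ for large $m$. When $H=\varnothing$, we have $h=\Gamma=0$, and every term written $O(h)$ below is zero.

*Step 2: a potential.* Let $u_0=\kappa-h$, so that $u_0/u\to\sigma_0$. For $W\subseteq U$, put $\ell(W)=e(W,H)/u_0$. By (4), $\ell(W)=O(h)$. Define
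$$P(W)=e(W)-\binom{x(W)}2+x(W)\ell(W)-\frac{hu+\Gamma}{uu_0}\,x(W)^2-\frac{Ch}{\nu}\,x(W),$$
where $C$ is a large constant chosen in Step 3.

We have $P(U)\le0$. For $H=\varnothing$ this holds by the choice of $U$. Otherwise, the number
$$g=e(U)-\binom u2=hu+\Gamma-e(U,H)$$
is positive, and $P(U)\le g(1-u/u_0)\le0$.

Choose an inclusion-minimal $W\subseteq U$ with $x(W)>u_0$ and $P(W)\le0$. Put
$$S=W\cup H,\qquad v=x(W),\qquad b=v-u_0=x(S)-\kappa>0.$$
We have $e(W,H)\le v\ell(W)$ and $\binom{v+h}2=\binom v2+hv+\binom h2$. Hence $P(W)\le0$ implies
$$e(S)-\binom{x(S)}2\le\frac{hvb}{u_0}+\Gamma\Big(\frac{v^2}{uu_0}-1\Big)+\frac{Chv}\nu.\tag{5}$$

Suppose $b$ is bounded along a subsequence. Then $v^2/(uu_0)\to\sigma_0<1$, so the right side of (5) is $O(h)-\Omega(h^2)$. Either $h=0$ or $h\to\infty$, so this is eventually nonpositive, as required.

*Step 3: $b$ does not tend to infinity.* Suppose it does, and write $e(S)=\binom\mu2$. The right side of (5) is $O(h\nu)$, so $\mu\le v+O(h)$. For large $m$, the implied constants here and in the next estimate do not depend on $C$.

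Apply Lemma V.5 to the induced graph $G[S]$, and restrict the partition to $W$. We obtain nonempty independent sets $I_1,\dots,I_k$ with $k\le v+O(h)$, each of volume $O(\nu)$ in $G[S]$. Write $a_j=x(I_j)$ and $\ell_j=\ell(I_j)=O(1)$. Completing the square gives
$$-\binom{a_j}2+a_j\ell_j\le\frac{(1+\ell_j)^2-a_j}2.$$
For sufficiently large $C$, it follows that
$$\sum_jP(I_j)\le\frac{k-v}2+O(h)-\frac{Chv}\nu\le0.$$
On unions of the sets $I_j$, the function $P$ is a sum of terms indexed by single sets and by pairs of sets. Counting how often each term occurs gives
$$\sum_jP(W\setminus I_j)=(k-2)P(W)+\sum_jP(I_j)\le(k-2)P(W).\tag{6}$$

If $a_j<b$, then $P(W\setminus I_j)>0\ge P(W)$ by minimality. If $a_j\ge b$, then
$$P(W)-P(W\setminus I_j)\le O(\nu)-a_j\Big(\frac{v-1}2-\ell(W)\Big)<0,$$
because $b\to\infty$ and $\ell(W)=o(\nu)$. So every term on the left of (6) exceeds $P(W)$.

Finally, $e(S)\ge t=\Omega(\nu^2)$ and $e(H)=o(\nu^2)$, so $k=\Omega(\nu)$. At most $\nu/b=o(\nu)$ indices have $a_j\ge b$. Hence at least two terms on the left of (6) are positive. The left side then exceeds $(k-2)P(W)$, a contradiction. ∎

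The second stage spends the remaining budget.

**Lemma V.7.** Consider a sequence of graphs with nonnegative node weights $x$ of total $w\to\infty$. Suppose each has at most $\binom w2$ edges, and that $\sum_i|d_i-wx_i|=o(w^2)$. Let $0<b=O(1)$. Then eventually some set $A$ satisfies
$$x(A)<b,\qquad e(V\setminus A)<\binom{w-b+1}2+1.$$

*Proof.* Suppose the conclusion fails along a subsequence, and write the number of edges as $\binom\mu2$. Taking $A=\varnothing$ shows that $w-b+1<\mu\le w$. Multiplying $x$ and $b$ by $\mu/w$ preserves the hypotheses and does not increase $w-b$, so the conclusion still fails. We may thus assume there are exactly $\binom w2$ edges, and hence that $b>1$.

Let $c(A)$ be the number of edges meeting $A$. Every set with $x(A)<b$ satisfies
$$c(A)\le(b-1)(w-1)-\binom{b-1}2-1.\tag{7}$$
Pass to a subsequence with $b\to k\ge1$. The right side of (7) is then $(k-1+o(1))w$.

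*Step 1: the graph is almost complete.* By Markov's inequality, all but $o(w)$ of the weight lies on nodes satisfying $d_i=(1+o(1))wx_i$ uniformly. Call these nodes *regular*.

Fix $\eta\in(0,1)$, and let $W$ be the set of regular nodes with $x_i\le1-\eta$. Suppose $x(W)=\Omega(w)$ along a subsequence. Put $q=(b-\eta/2)/x(W)=O(1/w)$ and $z=1_V-q1_W$. Then
$$F(z)=\binom w2-q\,d(W)+q^2e(W)\le\binom w2-(k-\eta/2-o(1))w.$$
Apply Lemma V.1 with $D=(1-\eta+o(1))w$ and take the complement. We get a set $A$ with $x(A)<b$ and $c(A)\ge(k-1+\eta/2-o(1))w$. This contradicts (7).

Thus the nodes with $x_i\le1-\eta$ have total weight $o(w)$ for every fixed $\eta$. The same then holds for some sequence $\eta'\to0$. These nodes have volume $o(w^2)$, so the others span $(1-o(1))w^2/2$ edges and number at least $(1-o(1))w$. On those other nodes, the positive quantities $x_i-1+\eta'$ therefore sum to $o(w)$.

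Consequently, there is a set $M_0$ of $(1+o(1))w$ nodes on which, uniformly,
$$x_i=1+o(1),\qquad d_i=(1+o(1))w.$$
The weight outside $M_0$ is $o(w)$. Moreover, $k$ is an integer, since otherwise any $\lfloor k\rfloor$ nodes of $M_0$ would violate (7).

*Step 2: the exceptional nodes meet few edges for their weight.* Now fix $\eta=1/(10k)$. Partition the nodes into four sets:

- $Z_1$ contains the nodes with $x_i<1-\eta$;
- $Z_2$ contains the other nodes with $d_i>(1+\eta)w$;
- $Z_3$ contains the remaining nodes with $d_i\le(1-\eta)wx_i$;
- $M$ contains the rest.

Then $M\supseteq M_0$ for large $w$. Only $(1+o(1))w$ nodes lie outside $Z_1$, so $N=|M|=(1+o(1))w$. We claim that $Z=Z_1\cup Z_2\cup Z_3$ satisfies
$$d(Z)\le(1-\eta)\,w\,x(Z)+o(w).\tag{8}$$

Let $\delta=(1-\eta)/(1+2/\eta)$. Suppose the nodes of $Z_1$ with $d_i>\delta wx_i$ have volume at least $\theta w$ along a subsequence, for a fixed $\theta\in(0,\delta/4]$. Among them we can choose a set $A$ that is either a single node of degree at least $\theta w$, or a set of volume in $[\theta w,2\theta w)$. In the second case, $x(A)<2\theta/\delta\le1/2$.

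In both cases $x(A)\le1-\eta$ and $c(A)\ge\theta w/2$. In both cases there are also $k-1$ nodes of $M_0$ with at most one neighbor each in $A$. Adding them to $A$ gives a set of weight less than $b$ that meets at least $(k-1+\theta/2-o(1))w$ edges. This contradicts (7). Hence
$$d(Z_1)\le\delta w\,x(Z_1)+o(w).$$

Each node $i\in Z_2$ has at least $d_i-(1+o(1))w\ge\eta d_i/2$ neighbors in $Z_1$. So $d(Z_2)\le(2/\eta)d(Z_1)$. Together with the definitions of $\delta$ and $Z_3$, this proves (8).

*Step 3: an exact count.* Every node of $M$ has weight less than $1+3\eta$ and degree more than $(1-2\eta)w$. Any $k$ of them meet too many edges to satisfy (7), so their total weight is at least $b$. With $\xi=b/k\to1$, this gives $x(M)\ge N\xi$. By (8),
$$d(M)=w(w-1)-d(Z)\ge(w-1)x(M)-o(w).$$
The average degree of the nodes in $M$ is therefore at least $(w-1)\xi-o(1)$.

The $k-1$ nodes of $M$ with the largest degrees have total weight less than $b$. Applying (7) to them gives
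$$(k-1)(w-1)\xi-\binom{k-1}2-o(1)\le(k\xi-1)(w-1)-\binom{k\xi-1}2-1.$$
This rearranges to $(\xi-1)(w+O(1))\ge1-o(1)$. Hence
$$w-N\ge x(Z)+N(\xi-1)\ge x(Z)+1-o(1).$$
At most $\binom N2$ edges lie inside $M$, so
$$d(Z)\ge\binom w2-\binom N2=\frac{(w-N)(w+N-1)}2\ge(1-o(1))\,w\,\big(x(Z)+1\big).$$
This contradicts (8). ∎

### D. Proofs of the main results

*Proof of Proposition III.1:* On $K_n$, the uniform allocation keeps more than $\sigma n$ nodes. Conversely, under any allocation of $X$, the $\lfloor\sigma n\rfloor+1$ heaviest nodes have weight greater than $\sigma X$, so the attacker can capture all the others.

On the star with $X\ge2Y$, place $Y$ on the center and $(X-Y)/m$ on each leaf. The attacker captures fewer than $(1-p)m$ leaves, so more than $pm$ edges survive.

Conversely, a center with less than $Y$ can be captured. Otherwise the leaves carry at most $X-Y$. If $X<2Y$, all of them can be captured. If $X\ge2Y$, the lightest $m-\lfloor pm\rfloor-1$ of them cost less than $(1-p)(X-Y)=Y$. ∎

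*Proof of Theorem IV.1:* Suppose no $m_0$ exists for some $\varepsilon$. Then there is a sequence of instances with $m\to\infty$ and $\sigma\to\sigma_0\in(0,1)$ in which $t$ exceeds the right side of (1). Lemma V.2 applies, and Lemma V.3 excludes its second alternative. We may therefore assume (2).

Take $S$ from Lemma V.6. By Lemma V.4(b), the graph $G[S]$ satisfies the hypotheses of Lemma V.7 with $w=x(S)$ and $b=w-\kappa$. We obtain $A\subseteq S$ with
$$x(S\setminus A)>\kappa,\qquad e(S\setminus A)<\binom{\kappa+1}2+1.$$
Since $t$ is an integer, $t\le\lceil\binom{\kappa+1}2\rceil$. This contradiction proves (1).

The two entries in (1) are $\sigma^2m+O(\sqrt m)$ and $pm+O(1)$. Parts (a) and (b) now follow from Proposition III.1, and the upper bound in (c) follows directly. For the lower bound in (c), use either the star or $K_{\lfloor\nu\rfloor}$ with additional edges. ∎

*Proof of Theorem IV.2:* Suppose $S^d\to\tau$, and apply Lemma V.2 to an arbitrary subsequence, with optimal allocations. If $X/Y>\varphi^2$, its second alternative holds, so $\Delta/m\to1$ along a further subsequence.

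If $X/Y<\varphi^2$, then (2) holds along a further subsequence. There Lemma V.4(a) gives
$$m-2\,\mathrm{mc}(G)=\min_{u\in\{-1,1\}^V}F(u)\ge-o(m).$$
Every graph has $\mathrm{mc}(G)\ge m/2$, so $\mathrm{mc}(G)/m\to1/2$. Since the first subsequence was arbitrary, both conditions are necessary.

For sufficiency, Theorem IV.1(c) gives $\limsup S^d\le\tau$. In (a), the network contains a star with $(1-o(1))m$ edges, which supplies the matching lower bound. In (b), the lower bound is Proposition VI.1(b), proved independently below. ∎

## VI. Performance of the degree-proportional strategy

The simulations in [1] use the allocation $x_i^{(d)}=d_iX/(2m)$, which is presented there as a heuristic. The next result explains the rankings it produces.

**Proposition VI.1.** Let $G$ have $m\ge1$ edges, and let $0<Y<X$.

(a) We have $t(x^{(d)})\ge\lfloor(2\sigma-1)m\rfloor+1$. If $X\ge2Y$, equality holds on the star.

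(b) We have $t(x^{(d)})\ge\sigma^2m-(2\,\mathrm{mc}(G)-m)$.

*Proof.* A set can be captured exactly when its volume is less than $2(1-\sigma)m$. Hence more than $(2\sigma-1)m$ edges survive. On the star with $X\ge2Y$, capturing as many leaves as possible attains the bound. This proves (a).

For (b), let $s=d(S)/(2m)>\sigma$ and $u=1_S-s1_V$. Then $\sum_id_iu_i=0$, so $e(S)=s^2m+F(u)$. The function $F$ is multilinear, so its minimum over $[-1,1]^V$ is attained at a corner. That minimum is $m-2\,\mathrm{mc}(G)$. ∎

For $X/Y<\varphi^2$, the heuristic is thus asymptotically optimal on every asymptotically optimal sequence of networks. For $X/Y>\varphi^2$, a large star is both a worst network under the heuristic and a best network under optimal play. The heuristic places $X/2$ on a center that needs only $Y$.

## VII. Conclusion and Future Research

We determined the best deterministic guarantee over networks with $m$ edges to within $O(m^{-1/2})$ of the payoff, for all fixed budgets $X>Y>0$. The optimal design changes at $X/Y=\varphi^2$. Above this ratio, large stars are exactly optimal. Below it, large complete graphs are exactly optimal when $nY/X$ is an integer.

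Our proof does not give an explicit $m_0$, and we do not know whether (1) holds for every $m$. Below the threshold, the exact optimum for general $m$ also remains open. Remark IV.1 suggests that it depends on the best possible expansion of sparse graphs.
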